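# On the Number of Complete Observations in a Censored Normal Regression Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Censored regression data are often transformed and then analysed as complete data. We ask how many complete observations a transformation can really produce from $n$ censored ones, with total variation error tending to zero uniformly in the regression function. The design is uniform, the errors are normal with known variance $\sigma^2$, and the censoring time is independent of covariate and response. The regression function lies in a bounded subset of a Besov ball in $B^\alpha_{pq}$, with $\alpha<1/2$ and $p\ge2$. If the censoring tail is $\exp\{-(b+o(1))y^2/(2\sigma^2)\}$ with $0<b\le\infty$, the answer is $n^{\mu+o(1)}$, where

$$\mu=2\alpha+(1-2\alpha)\inf_{k\ge1}\frac{\alpha+k(k+1)/\{2(1+b)\}}{\alpha+k}.$$

For exponential censoring with mean $t$, it is $n\exp\{-(\sigma/t+o(1))\sqrt{2(1-2\alpha)\ln n/(1+\alpha)}\}$. Our transformation estimates the censoring distribution, and it builds the long survival times by adding shorter ones observed at nearly coincident design points. Above these sample sizes the error of every transformation tends to one, even when the censoring distribution is known.

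**Key Words:** Besov classes; censored data; data transformation; Kaplan–Meier estimator; Le Cam deficiency; nonparametric regression.

## 1 Introduction

The accelerated failure time model relates a survival time, or its logarithm, to a covariate through a regression. We consider

$$Y_i=g(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $X_i$ are uniform on $(0,1)$, the $\varepsilon_i$ are standard normal and $\sigma$ is known. The censoring times $T_i$ have distribution function $G$, and all these variables are independent. One observes only $X_i$, $Z_i=Y_i\wedge T_i$ and $\delta_i=I(Y_i\le T_i)$.

A standard strategy is to turn such data into synthetic responses and then apply a method designed for complete data; see Buckley and James (1979), Koul *et al.* (1981), Fan and Gijbels (1994) and Rubin and van der Laan (2007). Li, MacGibbon and Valenta (2006) combine this strategy with wavelet thresholding and obtain nearly minimax rates over the classes $B^\alpha_{pq}$, $\alpha>1/p$. They assume that $Y\le B$ and $G(B)<1$, and their threshold is the one that would suit $n\{1-G(B)\}$ complete observations. Their simulations, however, use normal errors and exponential censoring, for which no such $B$ exists. What replaces $n\{1-G(B)\}$ there?

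The transformations just mentioned aim at the conditional mean. We ask for the whole distribution: the output should be indistinguishable from $m$ independent copies of $(X,Y)$. Any estimator, test or confidence set for complete data can then be applied to it, with the same asymptotic risk under bounded losses. The smallest possible error of such a transformation is the deficiency of Le Cam (1964).

For $\alpha<1/2$ and $p\ge2$, we determine the exponent of the largest attainable $m$ whenever $G$ has a tail index $b$ as in the abstract. The exponent has infinitely many regimes as $b$ varies. For tails heavier than every normal tail, such as the exponential, the role of $B$ is played, to first order, by $\sigma\{2(1-2\alpha)\ln n/(1+\alpha)\}^{1/2}$. The mechanism is the same in both cases. Censoring hides the long survival times, and a rough $g$ prevents us from simulating them from an estimate. They can nevertheless be assembled from $k$ shorter survival times whose covariates are much closer together than $1/n$.

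Censored experiments have been compared in the exact ordering of Blackwell by Goel (1988). For $\alpha>1/2$, Grama and Nussbaum (2002) show that regular non-normal regressions are asymptotically equivalent to normal ones determined by the Fisher information. This suggests that censoring then costs only a constant factor. Such equivalences can fail for $\alpha\le1/2$ (Brown and Low, 1996; Brown and Zhang, 1998), but those results do not say how many observations are lost. The largest sample that can be simulated from another is studied by Axelrod *et al.* (2022) when both come from the same model. Lou *et al.* (2024) construct reductions between location models, one observation at a time. We know of no earlier result on the number of complete observations that a censored regression sample can simulate.

Several of our tools are borrowed. The inverse weights are those of Koul *et al.* (1981), and Fan and Gijbels (1994) already impute from neighbouring observations. Unusually close design points are central to variance estimation under random design (Shen *et al.*, 2020; Aronow and Lopatto, 2026). Gauss quadrature is used for normal mixtures by Wu and Yang (2020). Priors made of many small independent bumps are the usual route to nonequivalence.

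Section 2 defines the transformation, and Section 3 states and proves the main results. Section 4 gives examples and Section 5 concludes. Three auxiliary lemmas are proved in the Appendix.

## 2 Notation and Transformations

Fix $0<\alpha<1/2$, $2\le p\le\infty$, $1\le q\le\infty$ and $M,A>0$, and let

$$\mathcal G=\{g:\ \|g\|_{B^\alpha_{pq}}\le M,\ \|g\|_\infty\le A,\ \operatorname{supp}g\subseteq[0,1]\}.$$

This covers all the classes of Li *et al.* (2006) with $\alpha<1/2$, since $\alpha>1/p$ then forces $p>2$. We use two standard properties of $\mathcal G$. First,

$$\|g(\cdot+u)-g\|_2\le C|u|^\alpha,\qquad g\in\mathcal G.\tag{2.1}$$

Second, if $\psi$ is smooth and supported in $(0,1)$, there is $c_0>0$ such that $c_0J^{-\alpha}\sum_{i=0}^{J-1}\xi_i\psi(Jx-i)$ lies in $\mathcal G$ for every $J$ and all signs $\xi_i$.

Write $K=1-G$. We assume that the *tail index*

$$b=\lim_{y\to\infty}\frac{-2\sigma^2\ln K(y)}{y^2}\in[0,\infty]$$

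exists. Bounded follow-up gives $b=\infty$. Let $P_g$ be the law of $(X,Z,\delta)$ and $Q_g$ that of $(X,Y)$. A *transformation* $\mathcal T$ is a Markov kernel from $n$ censored observations to $m=m_n$ pairs. Its *error* is

$$\sup_{g\in\mathcal G}\|\mathcal TP_g^n-Q_g^m\|_{TV},$$

which lies in $[0,1]$. Let $\Delta_n(m)$ be the infimum of the error over all transformations, including those that depend on $G$. Since outputs can be discarded, $\Delta_n(m)$ is nondecreasing in $m$.

In the constructions and proofs we rescale so that $\sigma=1$. We write $\varphi$ and $\bar\Phi$ for the standard normal density and tail, and $\varphi_k$ for the $N(0,k)$ density. Let $F$ be the distribution function of $Y$, and put $\bar F=1-F$, $\bar H=\bar FK$ and $y(w)=\sqrt{2w\ln n}$. The law $G$ is fixed. Constants $C$ and terms $o(1)$ may depend on it, but are uniform over $\mathcal G$.

For $k\ge1$, define

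$$s_k=\frac{1-2\alpha}{2(k+\alpha)},\qquad v_k=k(k+1)s_k,\qquad\text{so that}\quad 2\alpha(1+s_k)=1-2ks_k.\tag{2.2}$$

The $v_k$ increase to infinity. Let $s(v)$, $v\ge v_1$, interpolate the values $s(v_k)=s_k$ linearly, and put $\kappa(v)=2\alpha\{1+s(v)\}$. For $k\ge2$,

$$\kappa(v)=1-(k-1)s(v)-v/k,\qquad v_{k-1}\le v\le v_k,\tag{2.3}$$

because both sides are linear and agree at the endpoints by (2.2). Define

$$\mu(\alpha,b)=\inf_{k\ge1}\Big\{\frac{v_k}{1+b}+2\alpha(1+s_k)\Big\}=2\alpha+(1-2\alpha)\inf_{k\ge1}\frac{\alpha+k(k+1)/\{2(1+b)\}}{\alpha+k}.\tag{2.4}$$

In particular, $\mu(\alpha,\infty)=2\alpha$. For finite $b$, $\mu(\alpha,b)$ is the minimum of the piecewise linear function

$$\Psi(w)=w+\kappa((1+b)w),\qquad w\ge v_1/(1+b).$$

These quantities have a simple meaning. Among the cells of width $n^{-1-s}$, about $n^{1-(k-1)s-(1+b)w/k}$ contain $k$ uncensored responses with sum near $y(w)$. Treating $g$ as constant on such cells is harmless for up to $n^{2\alpha(1+s)}$ outputs. Equation (2.3) balances the two numbers, and a complete sample of size $n^\mu$ needs about $n^{\mu-w}$ outputs near $y(w)$.

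We now define the transformation for $b<\infty$. It depends on numbers $\mu<\mu'$ and $w_0$ such that

$$v_1\le(1+b)w_0<1,\qquad w_0<\mu',\qquad \Psi\ge\mu'\ \text{ on }[w_0,\mu'].\tag{2.5}$$

Divide $(w_0,\mu']$ into a fixed number $r$ of *bands* $(w^-,w^+]$, each of length at most $(\mu'-\mu)/2$. Put $D=\lceil\ln n\rceil$, $\nu=n/(8rD)$ and $N=\lceil\ln n/\sqrt{\ln\ln n}\rceil$. Let $\gamma_N$ be the $N$-point Gauss–Hermite rule, the probability measure on $N$ points that has the first $2N-1$ moments of $N(0,1)$. It is supported in $[-2\sqrt N,2\sqrt N]$ (Szegő, 1975).

**Step 0.** From the first $\lfloor n/2\rfloor$ observations, compute the Kaplan–Meier estimator $\hat K$ of $K$. From the others, take disjoint subsamples of independent Poisson sizes: one of mean $n/4$ and, for each band, $D$ of mean $\nu$.

**Step 1.** In the subsample of mean $n/4$, output each uncensored pair $(X_i,Z_i)$ with $Z_i\le y(w_0)$ with probability $8m/\{n\hat K(Z_i)\}$.

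**Step 2.** For each band, put $v=(1+b)w^+$ and choose $k\ge2$ with $v_{k-1}<v\le v_k$. Divide $[0,1]$ into cells of width $h=1/\lceil n^{1+s(v)}\rceil$, and draw a Poisson process of *proposals* $x$ on $[0,1]$ with rate $1/h$. The $i$-th proposal in a cell receives the observations of the band's $i$-th subsample that fall in that cell.

Discard the proposal unless it receives exactly $k$ observations, all uncensored, whose responses $y_1,\dots,y_k$, with sum $S$, satisfy $\max_j|y_j-S/k|\le1$. Otherwise draw $\zeta\sim\gamma_N$ and put $y=S-\sqrt{k-1}\,\zeta$. If $y(w^-)<y\le y(w^+)$, output $(x,y)$ with probability

$$2mh\cdot\frac{k!\,e^{\nu h}}{(\nu h)^k}\cdot\frac{\varphi(y)}{c_k\,\varphi_k(S)\prod_{j=1}^k\hat K(y_j)}.\tag{2.6}$$

Here $c_k>0$ is the probability that $k$ independent standard normal variables all lie within $1$ of their average.

**Step 3.** Return $m$ of the outputs, chosen and ordered at random.

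Probabilities exceeding one are replaced by one. If a step cannot be carried out, an arbitrary sample is returned.

## 3 Main results

Both theorems concern model (1.1), with censoring independent of $(X,Y)$, and the class $\mathcal G$ with $0<\alpha<1/2$ and $p\ge2$.

**Theorem 3.1.** *Suppose that $G$ has tail index $b\in(0,\infty]$.*

*(i) If $m\le n^\mu$ with $\mu<\mu(\alpha,b)$, there is a transformation whose error tends to zero. It depends on $G$ only through $b$ and, when $b=\infty$, through one point $t_0$ with $G(t_0)<1$.*

*(ii) If $m\ge n^\mu$ with $\mu>\mu(\alpha,b)$, then $\Delta_n(m)\to1$.*

**Theorem 3.2.** *Suppose that $G$ has tail index $b=0$. Let $0<\eta<1$ and*

$$B_n=\sigma\sqrt{\frac{2(1-2\alpha)}{1+\alpha}\,\ln n}.$$

*(i) If $m\ln n=o\big(n\{1-G((1+\eta)B_n)\}\big)$, there is a transformation, not otherwise depending on $G$, whose error tends to zero.*

*(ii) If $n\{1-G((1-\eta)B_n)\}=o(m)$, then $\Delta_n(m)\to1$.*

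For the positive statements we show that the outputs form a Poisson process with nearly the right intensity. For the negative ones we exhibit a selection problem that complete data solve and censored data do not. The first two lemmas control the weights and the quadrature.

**Lemma 3.1.** *Suppose that $n\inf_g\bar H(t_n)\to\infty$, and let $\omega(t)=\sup_{u\le t}|K(u)/\hat K(u)-1|$. There are events $\Omega_n$, determined by the first half of the sample, with $\inf_gP(\Omega_n)\to1$, on which $1/2\le\hat K/K\le3/2$ throughout $(-\infty,t_n]$. They satisfy*

$$E\{\omega(t)^2;\Omega_n\}\le\frac{C}{n\bar H(t)},\qquad t\le t_n.$$

**Lemma 3.2.** *Uniformly for $\theta$ in any bounded set, $\int e^{\theta\zeta}\gamma_N(d\zeta)=e^{\theta^2/2}\{1+O(n^{-1})\}$.*

An ordinary normal variable in place of $\zeta$ would make this identity exact, but its large values would call for sums $S$ that the censored sample cannot supply. The quadrature keeps $S-y=o(\sqrt{\ln n})$.

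**Lemma 3.3.** *Let $b<\infty$ and assume (2.5). If $m\to\infty$, $m\le n^\mu$ and $m\ln n=o\{nK(y(w_0))\}$, the error of the transformation of Section 2 tends to zero.*

**Proof of Lemma 3.3:** Put $\eta=(\mu'-\mu)/2$. In each band, (2.5) gives

$$\mu-w^--\kappa(v)\le\mu+\eta-\Psi(w^+)\le-\eta.\tag{3.1}$$

The responses that enter an output of this band lie between $-C\sqrt{\ln n}$ and

$$t=\{y(w^+)+2\sqrt{(k-1)N}\}/k+1=(1+o(1))\,y(w^+)/k.$$

Since $\bar H(t)\ge\bar\Phi(t+A)K(t)$, equation (2.3) yields

$$n\bar H(t)\ge n^{1-v/k^2-o(1)}\ge n^{\kappa(v)-o(1)}.\tag{3.2}$$

Also $n\bar H(y(w_0))\ge n^{1-(1+b)w_0-o(1)}\to\infty$. We apply Lemma 3.1 with $t_n$ the largest of these finitely many points, and condition on a first half-sample in $\Omega_n$.

No probability then exceeds one for large $n$. In Step 1 it is at most $16m/\{nK(y(w_0))\}\to0$. In Step 2 we have

$$h(\nu h)^{-k}=n^{-1+(k-1)s(v)+o(1)},\qquad \frac{\varphi(y)}{\varphi_k(S)}\le n^{-w^-+w^+/k+o(1)},\qquad \prod_j\hat K(y_j)^{-1}\le n^{bw^+/k+o(1)}.$$

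By (2.3) and (3.1), the quantity (2.6) is at most $n^{\mu-w^--\kappa(v)+o(1)}\to0$.

The subsamples have total mean size $3n/8$, so they exhaust the data with probability tending to zero. In a given band, some cell has more than $D$ proposals with probability at most $1/(hD!)\to0$. We may therefore analyse the ideal procedure with an unlimited supply of data and subsamples. In it, different proposals receive independent data, whose law depends only on the cell. By the marking theorem, the outputs form a Poisson process on $[0,1]\times\mathbb R$. Let $\Lambda(x,y)$ be its intensity, and put $\Lambda_0(x,y)=2m\,\varphi(y-g(x))$.

The total variation distance between the Poisson processes with intensities $\Lambda$ and $\Lambda_0$ is at most $\mathcal H^{1/2}$, where

$$\mathcal H=\iint(\sqrt\Lambda-\sqrt{\Lambda_0})^2.$$

The second process has at least $m$ points with probability tending to one, and Step 3 then turns it into an exact sample from $Q_g^m$. It thus suffices to prove $E(\mathcal H;\Omega_n)\to0$. We treat three ranges of $y$, using $(\sqrt\Lambda-\sqrt{\Lambda_0})^2\le\Lambda_0(\Lambda/\Lambda_0-1)^2$.

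For $y\le y(w_0)$ we have $\Lambda=\Lambda_0K(y)/\hat K(y)$. By Lemma 3.1, the contribution is at most

$$Cm\int_{-\infty}^{y(w_0)}\frac{dF(y)}{n\bar F(y)K(y)}\le\frac{Cm\ln\{1/\bar F(y(w_0))\}}{nK(y(w_0))}\le\frac{Cm\ln n}{nK(y(w_0))}\to0.$$

For $y>y(\mu')$ there are no outputs, and the contribution is at most $2m\bar\Phi(y(\mu')-A)\le n^{\mu-\mu'+o(1)}$.

It remains to treat a band. Let $x$ lie in the cell $I$, and write

$$\theta=g(x),\qquad f_I(y)=\frac1h\int_I\varphi(y-g(u))\,du,\qquad d(x)=\frac1h\int_I|g(u)-g(x)|\,du.$$

By (2.1) and the Cauchy–Schwarz inequality, $\int_0^1d(x)^2dx\le Ch^{2\alpha}$. A proposal at $x$ receives exactly $k$ observations with probability $e^{-\nu h}(\nu h)^k/k!$. Given this, they are all uncensored with responses $(y_j)$ according to the subdensity $\prod_jf_I(y_j)K(y_j)$.

For $|y_j|\le C\sqrt{\ln n}$, the ratio $f_I(y_j)/\varphi(y_j-\theta)$ is at most $n^{o(1)}$ and differs from one by at most $n^{o(1)}d(x)$. Hence, on the configurations that can be accepted,

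$$\prod_j\frac{f_I(y_j)K(y_j)}{\hat K(y_j)}=(1+R)\prod_j\varphi(y_j-\theta),\qquad|R|\le n^{o(1)}\{d(x)+\omega(t)\}.\tag{3.3}$$

Under the density $\prod_j\varphi(y_j-\theta)$, the sum $S$ is $N(k\theta,k)$ and is independent of the residuals $y_j-S/k$. The residuals satisfy the constraint of Step 2 with probability $c_k$. Moreover, $\varphi_k(S-k\theta)/\varphi_k(S)=e^{\theta S-k\theta^2/2}$. If $R$ were zero, (2.6) and Lemma 3.2 would therefore give the intensity

$$2m\,\varphi(y)\int e^{\theta(y+\sqrt{k-1}\,\zeta)-k\theta^2/2}\,\gamma_N(d\zeta)=\Lambda_0(x,y)\{1+O(n^{-1})\}.$$

All integrands are nonnegative, so (3.3) implies

$$|\Lambda/\Lambda_0-1|\le n^{o(1)}\{d(x)+\omega(t)\}+Cn^{-1}.$$

For each $x$, the integral of $\Lambda_0(x,\cdot)$ over the band is at most $n^{\mu-w^-+o(1)}$. By Lemma 3.1, (3.2) and $h^{2\alpha}\le n^{-\kappa(v)}$, the band contributes at most

$$n^{\mu-w^-+o(1)}\Big\{h^{2\alpha}+\frac1{n\bar H(t)}+n^{-2}\Big\}\le n^{\mu-w^--\kappa(v)+o(1)}.$$

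This tends to zero by (3.1). $\square$

When $b=\infty$, clusters of bounded size no longer suffice, and we use a different device.

**Lemma 3.4.** *Let $G$ be arbitrary, with $G(t_0)<1$. If $m\le n^\mu$ with $\mu<2\alpha$, there is a transformation, depending on $G$ only through $t_0$, whose error tends to zero.*

The next lemma gives both impossibility statements.

**Lemma 3.5.** *Let $s,w>0$, $0<\beta<1+b$, $z=y(w)$ and $m\le n\ln n$. Suppose that, for some $\eta>0$ and all large $n$,*

*(a) $m\bar\Phi(z)\ge n^{2\alpha(1+s)+\eta}$;*

*(b) $m\bar\Phi(z)\ge n^{1-(j-1)s-\beta w/j+\eta}$ for every $j\ge2$.*

*Suppose also that*

*(c) $nK(z-2)=o(m)$.*

*Then $\Delta_n(m)\to1$.*

**Proof of Lemma 3.5:** Take a smooth $\psi$ supported in $(0,1)$, with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]$. Put $J=\lceil n^{1+s}\rceil$ and $a=c_0J^{-\alpha}$. Draw

$$g(x)=a\sum_{i=0}^{J-1}\xi_i\psi(Jx-i)$$

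with independent uniform signs $\xi_i$. Write $\ell(z)=E(\varepsilon-z)_+=\varphi(z)-z\bar\Phi(z)$, and recall that $\ell(z)\sim\bar\Phi(z)/z\sim\varphi(z)/z^2$.

Given $m$ pairs $(X',Y')$, let $W_i=1$ if some pair has $Y'>z$ and $X'$ in the middle half of the cell $[i/J,(i+1)/J)$. Let $W_i=0$ otherwise. Define

$$U=\sum_iW_i(\xi_i-az),\qquad u=\tfrac14\,am\,\ell(z),\qquad\mathcal E=\Big\{U\ge u,\ \sum_iW_i\le zm\bar\Phi(z)\Big\}.$$

By (a),

$$\frac{zm\bar\Phi(z)}{u^2}\le\frac{Cz^3}{a^2m\bar\Phi(z)}\to0.\tag{3.4}$$

We show that $P(\mathcal E)\to1$ when the pairs are a complete sample, and that $P(\mathcal E)\to0$, uniformly over transformations, when they are obtained from the censored sample. The difference of the two probabilities is a lower bound for the error, so this proves the lemma.

*Complete data.* Given $\xi_i=\pm1$, we have $P(W_i=1\mid\xi_i)=1-(1-\pi_\pm)^m$, where $\pi_\pm=\bar\Phi(z\mp a)/(2J)$. Thus

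$$EU\ge\frac{Jm}2\big\{(1-m\pi_+)(\pi_+-\pi_-)-az(\pi_++\pi_-)\big\}.$$

Here

$$J(\pi_+-\pi_-)=a\varphi(z)\{1+O(a^2z^2)\},\qquad J(\pi_++\pi_-)=\bar\Phi(z)\{1+O(a^2z^2)\}.$$

Both $az$ and $m\pi_+$ are bounded by a negative power of $n$. Consequently $EU\ge(2-o(1))u$.

Regard $U$ as a function of the independent signs and of the $m$ independent pairs $(X',\varepsilon')$. Resampling one pair changes $U$ by at most $4$, and only if the old or the new error exceeds $z-a$. Resampling $\xi_i$ changes $U$ by at most $4$, and only if cell $i$ contains such an error. The Efron–Stein inequality gives $\operatorname{Var}U\le Cm\bar\Phi(z)$. Also $E\sum_iW_i\le Cm\bar\Phi(z)$. By (3.4) and the inequalities of Chebyshev and Markov, $P(\mathcal E)\to1$.

*Transformed data.* The likelihood of the censored sample factorizes over cells. Given that sample and the output, the $\xi_i$ are therefore independent. Their means are $\tau_i=\tanh(\lambda_i/2)$, where $\lambda_i$ is the log-likelihood ratio of $\xi_i=1$ against $\xi_i=-1$ in the censored sample. Now

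$$U\le\sum_iW_i(\xi_i-\tau_i)+\Gamma,\qquad\Gamma=\sum_i(\tau_i-az)_+.$$

The first sum has conditional mean zero and conditional variance at most $\sum_iW_i$. Hence

$$P(\mathcal E)\le\frac{4zm\bar\Phi(z)}{u^2}+\frac{2E\Gamma}{u}.$$

The variable $\Gamma$ does not involve the transformation, and it remains to show that $E\Gamma=o(u)$.

An uncensored observation adds at most $2aZ_+$ to $\lambda_i$. The normal hazard at $t$ is at most $t_++1$, so a censored observation adds at most $2a(Z_++2)$. Thus $\tau_i\le aV_i$, where $V_i$ is the sum of $Z_++2$ over the observations in cell $i$. Empty cells contribute nothing to $\Gamma$.

Consider a cell with one observation. If its censoring time satisfies $T\le z-2$, then $V_i\le z$ and there is no contribution. In general, $\tau_i$ is the conditional expectation, given $(X,Z,\delta,T)$, of the complete-data posterior mean $\tanh\{a\psi(JX-i)Y\}$, which is at most $aY_+$. By Jensen's inequality and the independence of $T$, the expected contribution is at most $aK(z-2)\ell(z-a)$. There are at most $n$ such cells, and $\ell(z-a)\sim\ell(z)$. By (c), their total is $o(u)$.

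Consider next a cell with $j\ge2$ observations. Since $P(Z>t\mid X,\xi)\le\bar\Phi(t-1)K(t)$ and $\beta<1+b$, we have

$$E\big[\exp\{\beta(Z_++2)^2/2\}\mid X,\xi\big]\le C.$$

The Cauchy–Schwarz inequality $V_i^2\le j\sum(Z_++2)^2$ then gives $P(V_i>t)\le C^je^{-\beta t^2/(2j)}$, conditionally on the design. Hence $E(V_i-z)_+\le C_jn^{-\beta w/j}$, and also $E(V_i-z)_+\le Cj$. The expected number of cells with $j$ observations is at most $n^{1-(j-1)s}/j!$. Fix an integer $j_0\ge\max(2,1/s)$, and use the first bound for $j\le j_0$ and the second for $j>j_0$. These cells contribute at most

$$Ca\Big\{1+\sum_{j=2}^{j_0}n^{1-(j-1)s-\beta w/j}\Big\},$$

which is $o(u)$ by (a) and (b). $\square$

**Proof of Theorem 3.1:** (i) For $b=\infty$, this is Lemma 3.4. For $b<\infty$, we may assume that $m\to\infty$. Take $w_0=v_1/(1+b)$ and $\mu'=\mu(\alpha,b)$. Then (2.5) holds, because $v_1<1$ and $\Psi(w)>w$. Furthermore,

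$$nK(y(w_0))=n^{1-bw_0+o(1)},\qquad 1-bw_0=\Psi(w_0)\ge\mu'>\mu.$$

Lemma 3.3 applies.

(ii) Since $\mu(\alpha,b)\le(v_1/(1+b))+1-v_1<1$, monotonicity allows us to assume that $\mu<1$ and $m=\lceil n^\mu\rceil$. By (2.4), there are $k\ge1$ and $\beta\in(1,1+b)$ with

$$\mu>v_k/\beta+2\alpha(1+s_k).$$

Take $s=s_k$ and $w=v_k/\beta$. Then $m\bar\Phi(z)=n^{\mu-w+o(1)}$, which gives (a). For every integer $j\ge1$ we have $(j-k)(j-k-1)\ge0$, that is, $j+k(k+1)/j\ge2k+1$. Therefore

$$1-(j-1)s_k-v_k/j\le1-2ks_k=2\alpha(1+s_k)<\mu-w.$$

The cases $j\ge2$ give (b). The case $j=1$ gives $1-(\beta-1)w<\mu$, and (c) follows from $K(z-2)\le n^{-(\beta-1)w+o(1)}$. Lemma 3.5 applies. $\square$

**Proof of Theorem 3.2:** Note that $B_n=y(v_1)$ and $v_1=2s_1<1$.

(i) Decreasing $\eta$ if necessary, we may assume that $w_0=(1+\eta)^2v_1<1$. We may also assume that $m\to\infty$. For $b=0$ we have $\Psi(v_1)=1$. By (2.3), the slope of $\Psi$ on $[v_{k-1},v_k]$ is

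$$1-\frac{2\alpha}{k(k-1+2\alpha)}>0,\qquad k\ge2.$$

So (2.5) holds with $\mu=1$ and $\mu'=\Psi(w_0)>1$, and Lemma 3.3 applies.

(ii) Replace $m$ by $\min(m,\lfloor n\ln n\rfloor)$, which preserves the hypothesis. Since $b=0$, we have $m=n^{1+o(1)}$. Take $s=s_1$ and $w=(1-\eta/2)^2v_1$. Then $z-2\ge(1-\eta)B_n$ for large $n$, which gives (c).

Next, $m\bar\Phi(z)=n^{1-w+o(1)}$ and $2\alpha(1+s_1)=1-v_1<1-w$, which gives (a). Finally, $w<2s_1$, so we can choose $\beta<1$ with $s_1+\beta w/2>w$. This gives (b) for $j=2$. For $j\ge3$, (b) follows from $(j-1)s_1\ge2s_1>w$. Lemma 3.5 applies. $\square$

**Remark 3.1.** For finite $b$, the slope of $\Psi$ on its $k$-th segment is $1-2\alpha(1+b)/\{k(k-1+2\alpha)\}$. The infimum in (2.4) is therefore attained at the largest $k$ with

$$k(k-1+2\alpha)\le2\alpha(1+b).$$

Every $k\ge1$ occurs as $b$ varies. The survival times that are hardest to produce are those for which clusters of $k$ and of $k+1$ observations are equally useful.

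**Remark 3.2.** The loss does not show in the rate for estimating $g$. The bounded response $I(Z>t_0)$ has regression function $K(t_0)\bar\Phi(t_0-g(x))$, and $K(t_0)$ is estimable at the rate $n^{-1/2}$. A regressogram followed by inversion thus has integrated squared error $O_P(n^{-2\alpha/(1+2\alpha)})$ whenever $K(t_0)>0$. What censoring damages is a task such as the one in Lemma 3.5: selecting a short list of small regions in which survival tends to be raised.

**Remark 3.3.** The remaining classes of Li *et al.* (2006) have $\alpha\ge1/2$ and $\alpha>1/p$. They satisfy (2.1) with every exponent below $1/2$. Lemma 3.4 uses only (2.1) and boundedness, so for these classes $m=n^{1-\eta}$ is attainable for every $\eta>0$ and every $G$. A polynomial loss occurs only for $\alpha<1/2$.

## 4 Examples

Suppose that the errors are normal and the censoring is exponential, as in the simulations of Li *et al.* (2006), but with a mean $t$ that does not depend on the covariate. Then $b=0$. By Theorem 3.2, the transition from error zero to error one occurs at

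$$m=n\exp\Big\{-\Big(\frac\sigma t+o(1)\Big)\sqrt{\frac{2(1-2\alpha)}{1+\alpha}\,\ln n}\Big\}.$$

In particular, no fixed fraction of the sample can be recovered, however light the censoring.

Suppose next that survival and censoring times are both log-normal, and that $Y$ and $T$ are their logarithms. If $T$ has variance $\sigma_T^2$, then $b=\sigma^2/\sigma_T^2$. The mean of $T$, and hence the proportion of censored observations, has no effect on the exponent. Table 1 evaluates (2.4) for $\alpha=1/4$. Its last row is the exponent $1/(1+b)$ reached by the inverse weighting of Step 1 alone, when its range is extended to cover the whole output.

Table 1: Exponents for $\alpha=1/4$.

| $b$ | 1 | 4 | 9 | 24 | $\infty$ |
|---|---|---|---|---|---|
| Minimizing $k$ | 1 | 1 | 2 | 3 | – |
| $\mu(1/4,b)$ | 0.800 | 0.680 | 0.622 | 0.575 | 0.500 |
| Step 1 alone | 0.500 | 0.200 | 0.100 | 0.040 | 0 |

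## 5 Conclusion

For normal regression with known variance, uniform design and independent censoring, we have found the exponent of the number of complete observations contained in a censored sample when $\alpha<1/2$ and $p\ge2$. It is governed by the tail of the censoring distribution and by rare clusters of design points, and it is attained with that distribution estimated from the data. The results are asymptotic, and the transformation is not proposed for samples of ordinary size. We have not treated the critical exponent itself, an unknown or varying $\sigma$, non-normal errors, or censoring that depends on the covariate.

## A Appendix

**Proof of Lemma 3.1.** Let $n_0=\lfloor n/2\rfloor$, and let $R(u)$ be the number of the first $n_0$ observations with $Z_i\ge u$. The process $R(u+)/\{n_0\bar H(u)\}$ is a martingale with mean one and variance at most $1/\{n_0\bar H(u)\}$.

Put $W=\hat K/K-1$. Since $F$ is continuous, deaths and censorings are almost surely not tied. By the standard representation of the Kaplan–Meier estimator (Gill, 1980), as long as $R>0$, $W$ is a local martingale with predictable variation

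$$\langle W\rangle(t)=\int_{-\infty}^t\{1+W(u-)\}^2\frac{dG(u)}{K(u)R(u)}.$$

Let $\tau$ be the first time at which $R(u+)<n_0\bar H(u)/2$ or $|W(u)|>1/2$. Then

$$\langle W\rangle(t\wedge\tau)\le\frac9{2n_0\bar F(t)}\int_{-\infty}^t\frac{dG(u)}{K(u)K(u-)}\le\frac{9}{2n_0\bar H(t)}.$$

Doob's inequality gives $E\sup_{u\le t}W(u\wedge\tau)^2\le C/\{n\bar H(t)\}$. The maximal inequalities for the two martingales give $P(\tau\le t_n)\le C/\{n\bar H(t_n)\}$. Take $\Omega_n=\{\tau>t_n\}$. On this event $|W|\le1/2$ and $|K/\hat K-1|\le2|W|$ up to $t_n$. $\square$

**Proof of Lemma 3.2.** The moments of $\gamma_N$ and $N(0,1)$ agree below order $2N$. For $j\ge2N$, the $j$-th absolute moment of either law is at most $(2j)^{j/2}$. Expanding the exponential and using $j!\ge(j/e)^j$, we obtain, for large $n$,

$$\Big|\int e^{\theta\zeta}\gamma_N(d\zeta)-e^{\theta^2/2}\Big|\le2\sum_{j\ge2N}\Big(\frac{e|\theta|}{\sqrt N}\Big)^j\le4\Big(\frac{e^2\theta^2}{N}\Big)^N.$$

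Since $N\ln N/\ln n\to\infty$, this is $O(n^{-1})$. $\square$

**Proof of Lemma 3.4.** We accept or reject a normal proposal using the indicators $I(Z>t_0)$ as coin tosses, in the spirit of Keane and O'Brien (1994). Let $\mathcal B_L$ be the Bernstein operator, $\mathcal B_Lf(u)=Ef(V/L)$ with $V$ binomial $(L,u)$. We use the following consequence of Gonska and Zhou (1994): for each integer $i\ge1$ and each $f\in C^{2i}[0,1]$,

$$\|(\mathrm{Id}-\mathcal B_L)^if\|_\infty\le C_iL^{-i}\max_{0\le j\le2i}\|f^{(j)}\|_\infty.\tag{A.1}$$

We may assume that $m\to\infty$. Choose $\eta>0$ with $\mu<2\alpha(1-2\eta)$ and an integer $i_0\ge2/\eta$. Put $h=1/\lceil n^{1-2\eta}\rceil$ and $L=\lceil n^\eta\rceil$. Carry out Step 0 with $r=1$, and condition on the event $\Omega_n$ of Lemma 3.1 with $t_n=t_0$.

Fix a bounded smooth function $\vartheta$ with bounded derivatives such that $\vartheta(\bar\Phi(t_0-\theta))=\theta$ for $|\theta|\le A$. For $|y|\le2\sqrt{\ln n}$ and $u\in[0,1]$, define

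$$f_y(u)=\exp\big\{y\,\vartheta(u/\hat K(t_0))-\tfrac12\vartheta(u/\hat K(t_0))^2\big\},\qquad\tilde f_y=\sum_{i=0}^{i_0-1}(\mathrm{Id}-\mathcal B_L)^if_y.$$

The functions $f_y$ and $1/f_y$, and each fixed derivative of $f_y$, are uniformly at most $n^{o(1)}$. By (A.1),

$$\tilde f_y=(1+o(1))f_y,\qquad\mathcal B_L\tilde f_y=f_y-(\mathrm{Id}-\mathcal B_L)^{i_0}f_y=\{1+O(n^{-1})\}f_y.$$

Draw proposals at rate $1/h$ and allocate data to them as in Step 2. With probability tending to one, every proposal receives at least $L$ observations, since $\nu h=n^{2\eta-o(1)}$. For a proposal $x$, take $L$ of them and let $V$ count those with $Z>t_0$. Draw $y\sim N(0,1)$. If $|y|\le2\sqrt{\ln n}$, output $(x,y)$ with probability $2mh\tilde f_y(V/L)$, which lies in $[0,1]$ for large $n$. Finish with Step 3.

As in Lemma 3.3, the outputs of the ideal procedure form a Poisson process. For $x$ in the cell $I$ and $|y|\le2\sqrt{\ln n}$, its intensity is

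$$\Lambda(x,y)=2m\,\varphi(y)\,\mathcal B_L\tilde f_y(u_I),\qquad u_I=\frac{K(t_0)}h\int_I\bar\Phi(t_0-g(x'))\,dx'.$$

Since $\vartheta$ is Lipschitz, $|\vartheta(u_I/\hat K(t_0))-g(x)|\le C\{d(x)+\omega(t_0)\}$. Hence

$$|\Lambda/\Lambda_0-1|\le n^{o(1)}\{d(x)+\omega(t_0)\}+Cn^{-1}.$$

The region $|y|>2\sqrt{\ln n}$ has $\Lambda_0$-mass tending to zero. Therefore

$$E(\mathcal H;\Omega_n)\le n^{\mu+o(1)}(h^{2\alpha}+n^{-1})+o(1)\to0,$$

and the proof ends as in Lemma 3.3. $\square$
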